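# Equispaced Sampling Is Exactly Optimal for Noise-Dominated Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Equispaced sampling is the default way to observe a stationary Gaussian Process (GP) over time. However, proofs of its exact optimality assume a Markov or a band-limited prior, which excludes the kernels most used in machine learning. We prove exact optimality for every Matérn kernel and for the RBF kernel, as soon as the observational noise dominates the interpolation error. On a circle, the equispaced design is then the unique minimizer of the integrated posterior variance and the unique maximizer of the information gain. The required sampling rate does not depend on the length of the circle, so we also obtain the optimal error and the maximal information gain per unit of time on the real line. The conclusion can fail at arbitrarily high rates for a monotone spectral density that is equivalent to a Matérn one.

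## 1 Introduction

Where should $n$ noisy observations of a GP be collected? Designs are usually compared through the integrated posterior variance, which is the Bayes risk of regression, or through the information gain. The latter guides sensor placement (Krause et al., 2008), and its maximum controls the regret of GP bandits (Srinivas et al., 2010). Finding an optimal design is NP-hard in general (Ko et al., 1995). For a stationary process indexed by time, there is an obvious candidate, which is to sample at a constant frequency.

Symmetry does not prove this candidate optimal, because neither criterion is convex or concave in the sampling times. Asymptotic analyses do not prove it either, because many designs share the same leading term. To the best of our knowledge, the question is open for the RBF kernel and for all Matérn kernels other than the exponential one. We address it by:

- proving that the equispaced design is the unique optimum of both criteria, for all these kernels, in the noise-dominated regime (Theorem 3.3);
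- deducing closed forms for the optimal risk and the maximal information gain (Corollary 3.4);
- removing the condition on the rate for the information gain of rough Matérn kernels, and showing that smoothness and a monotone spectrum alone do not imply optimality (Section 3.3).

## 2 Background

### 2.1 Sampling Designs for GP Regression

Let $k(t)=\frac1{2\pi}\int \hat k(\omega)e^{i\omega t}d\omega$ be a stationary kernel. On the circle $\mathbb R/L\mathbb Z$, it defines a centered GP $Z$ with covariance
$$k_L(t)=\frac1L\sum_{\omega\in2\pi\mathbb Z/L}\hat k(\omega)e^{i\omega t}.$$
For Matérn and RBF kernels, $k_L(t)=\sum_{m\in\mathbb Z}k(t+mL)$.

A *design* is a multiset $X=\{t_1,\dots,t_n\}$, and its *rate* is $\rho=n/L$. We observe $Z(t_j)+\epsilon_j$, with independent $\epsilon_j\sim\mathcal N(0,\sigma^2)$. Let $v_X(t)$ be the posterior variance of $Z(t)$. The two criteria are
$$J(X)=\int_0^Lv_X(t)\,dt,\qquad I(X)=\tfrac12\log\det\big(\mathbf I+\sigma^{-2}(k_L(t_i-t_j))_{i,j}\big).$$
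We write $X^\star$ for the equispaced design, which is defined up to rotation.

### 2.2 The Two Regimes of a Design Problem

The error of an equispaced design has two sources. One is the noise. The other is the interpolation error that would remain with exact observations. It is of order $\rho^{-2\nu}$ for a Matérn kernel of smoothness $\nu$, and $e^{-\Theta(\rho^2)}$ for the RBF kernel.

**Noise-Dominated Problems.** When the interpolation error is small compared with $\sigma^2$, each prediction averages many observations. Every problem with a fixed noise level enters this regime as its rate grows. This is the regime that we settle.

**Interpolation-Dominated Problems.** Otherwise, the posterior mean nearly interpolates the data. Only Proposition 3.5 below applies to this regime.

### 2.3 State of the Art

| Work | Prior | Criterion | Conclusion |
|---|---|---|---|
| Sacks and Ylvisaker (1966), Su and Cambanis (1993), Ritter (2000) | Finite smoothness | Mean squared error | Asymptotic optimality |
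| Plaskota (1996), Opper and Vivarelli (1999) | General | $J$ | Lower bound |
| Vakili et al. (2021) | Matérn, RBF | $I$ | Upper bound |
| Baldi Antognini and Zagoraiou (2010), Rabi et al. (2012) | Exponential, no noise | Mean squared error | Exact optimality |
| Mohammadi and Marvasti (2014) | Band-limited | $J$ | Exact optimality above the Nyquist rate |
| **This paper** | **All Matérn, RBF** | **$J$ and $I$** | **Exact optimality when noise dominates** |

*Table 1: Guarantees for sampling designs.*

The exact results in Table 1 rest on one of two mechanisms. Under a Markov prior, the criterion is a sum over gaps, as it is when the full state of a linear system is observed (Antunes and Hespanha, 2023). Under a band-limited prior, $X^\star$ creates no aliasing and attains the general lower bound. Smooth Matérn and RBF kernels have neither property.

Exact optimality is also known for criteria that are simpler than $J$ and $I$. These include periodic quadrature errors (Motornyi, 1974) and sums of a Gaussian potential over pairs of points (Ventevogel and Nijboer, 1979; Cohn and Kumar, 2007). Our criteria couple all the points through a matrix inverse. We reduce them to pair energies, with an error that vanishes at $X^\star$.

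## 3 Main Results

### 3.1 Core Assumptions and Problem Setting

We normalize the variance and the lengthscale of $k$ to one.

**Assumption 3.1 (Kernel).** The kernel is either Matérn, $\hat k(\omega)\propto(2\nu+\omega^2)^{-\nu-1/2}$ with any $\nu>0$, or RBF, $k(t)=e^{-t^2/2}$.

**Assumption 3.2 (Noise Dominance).** We have $0<\sigma\le\bar\sigma$ and
$$\rho\ge C_0\,\sigma^{-1/\nu}\quad\text{(Matérn)},\qquad \rho\ge C_0\sqrt{\log(e\bar\sigma/\sigma)}\quad\text{(RBF)}.$$

Up to the constant $C_0$, these thresholds are the boundary between the two regimes of Section 2.2.

### 3.2 Exact Optimality of the Equispaced Design

**Theorem 3.3.** *Under Assumption 3.1, there is a constant $C_0$, depending only on $k$ and $\bar\sigma$, with the following property. For all $n$, $L\ge1$ and $\sigma$ that satisfy Assumption 3.2, every design $X$ of $n$ points satisfies*
$$J(X)\ge J(X^\star)\qquad\text{and}\qquad I(X)\le I(X^\star).$$
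*Both inequalities are strict unless $X$ is equispaced.*

The proof is given in Appendices A to E. We first split the kernel into a band-limited part and a residual that vanishes at all nonzero multiples of the spacing. The band-limited model is optimized by $X^\star$, and its strict convexity absorbs the interactions of more than two points. What remains is a pair energy. For Matérn kernels, we bound it from below with a quantitative form of the method of Cohn and Kumar (2007). For the RBF kernel, we show that the low frequencies of a design control its distance to $X^\star$.

**Corollary 3.4.** *Let $\Phi_p(\xi)=\sum_{l\in\mathbb Z}\hat k(\xi+2\pi\rho l)^p$, and set*
$$\mathsf j=\Phi_1-\frac{\Phi_2}{\Phi_1+\sigma^2/\rho},\qquad \mathsf i=\frac12\log\Big(1+\frac{\rho\,\Phi_1}{\sigma^2}\Big).$$
*Under the assumptions of Theorem 3.3,*
$$\min_XJ(X)=\sum_{m=0}^{n-1}\mathsf j(2\pi m/L),\qquad\max_XI(X)=\sum_{m=0}^{n-1}\mathsf i(2\pi m/L).$$
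*For the GP with kernel $k$ on an interval $[0,T]$, and for designs $X\subset[0,T]$ with at most $\rho T$ points,*
$$\lim_{T\to\infty}\frac1T\min_X\int_0^Tv_X=\frac1{2\pi}\int_0^{2\pi\rho}\mathsf j,\qquad \lim_{T\to\infty}\frac1T\max_XI(X)=\frac1{2\pi}\int_0^{2\pi\rho}\mathsf i.$$
*Equispaced sampling attains both limits.*

**Dependence of the constant.** The constant $C_0$ depends on neither $L$ nor $\sigma$. The first fact is what allows the passage to long intervals at a fixed rate. We do not compute a numerical value for $C_0$.

**Interpretation.** Once noise dominates, nothing is gained by replicating observations, by pairing them to estimate derivatives, or by alternating fast and slow phases.

### 3.3 Role of the Assumptions

For rough kernels, the information gain needs no condition on the rate.

**Proposition 3.5.** *Let $k$ be a Matérn kernel with $\nu\le1/2$. For all $n$, $L$ and $\sigma$, the equispaced design is the unique maximizer of $I$.*

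Convergence rates in GP regression depend on $\hat k$ only up to constant factors. Exact optimality is more delicate.

**Proposition 3.6.** *Let $\nu,\sigma>0$ and $L=1$. There is a spectral density, nonincreasing in $|\omega|$ and within constant factors of the Matérn-$\nu$ density, such that for infinitely many $n$ the equispaced design optimizes neither $J$ nor $I$.*

Both propositions are proven in Appendix F.

## 4 Conclusion

We showed that equispaced sampling is the exact optimum of the two standard design criteria, for all Matérn kernels and the RBF kernel, whenever noise dominates the interpolation error. This gives the optimal learning curve and the maximal information gain in closed form. Apart from Proposition 3.5, our results do not cover the interpolation-dominated regime. We conjecture that Theorem 3.3 holds there too.

## A Reduction to a Pair Energy

**Normalization.** We measure time in units of $1/\rho$ and function values in units of $\sigma$. The circle then has length $n$, the noise has variance one, $X^\star=\{1,\dots,n\}$, and the spectral density is $S(\omega)=\rho\sigma^{-2}\hat k(\rho\omega)$. The loss $\mathcal L$ denotes either $J$ or $-2I$ in these units.

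Constants $c,C$, and those hidden in $\asymp$, depend only on $k$ and $\bar\sigma$. The notation $o(1)$ refers to $C_0\to\infty$, uniformly in all other parameters, and $C_0$ is always taken large enough.

- *Matérn case.* Here $S=\eta(\kappa^2+\omega^2)^{-s}$, with $s=\nu+\frac12$, $\eta\asymp\rho^{-2\nu}\sigma^{-2}$ and $\kappa=\sqrt{2\nu}/\rho$. Set $\beta=\eta^{1/(2s)}$. Then $\beta$, $\eta/\beta$, $\kappa/\beta$ and $1/(n\beta)$ are all $o(1)$.
- *RBF case.* Here $S=\sqrt{2\pi}\rho\sigma^{-2}e^{-\rho^2\omega^2/2}$. Set $\beta=1/\rho$ and $\theta=e^{-\pi^2\rho^2/2}$. Any fixed power of $\rho$ or $\sigma$ is $\theta^{o(1)}$.

Let $\Gamma=2\pi\mathbb Z/n$. In both cases, $S\ge c$ on $[-\beta,\beta]$ and $n^{-1}\sum_\Gamma\min(1,S)=o(1)$. In the Matérn case, this sum is $O(\beta)$.

**Pair energies.** Order the design and extend it by $t_{j+n}=t_j+n$. Let $N(X)$ be the largest number of its points in an interval of unit length. Define
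$$\hat\mu(\omega)=\frac1n\sum_{j=1}^ne^{-i\omega t_j},\qquad \Sigma_X=n\sum_{\omega\in\Gamma\setminus\{0\}}|\hat\mu(\omega)|^2\delta_\omega .$$
The measure $\Sigma_{X^\star}$ is carried by the nonzero multiples of $2\pi$. For an even function $\hat w$ that is summable over $\Gamma$, set $\mathcal E(\hat w)=\int\hat w\,d(\Sigma_X-\Sigma_{X^\star})$. If the inverse Fourier transform $w$ is continuous and $O(t^{-2})$, Poisson summation gives
$$\mathcal E(\hat w)=\sum_{i=1}^n\ \sum_{j\in\mathbb Z\setminus\{i\}}\big[w(t_j-t_i)-w(j-i)\big].\tag{1}$$

Let $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, and let
$$r(t)=\frac{\operatorname{sinc}^2t}{1+t^2},\qquad P(t)=\frac{\operatorname{sinc}^2t}{1-t^2}.$$
With $x=(2\pi-|\omega|)_+$, we have $\hat P(\omega)=(x-\sin x)/(2\pi)\asymp x^3$. We measure the distance from $X$ to $X^\star$ by
$$\Delta=\mathcal E(\hat r)+\mathcal E(\hat P)=\sum_{i=1}^n\sum_{j\ne i}r(t_j-t_i)+\int\hat P\,d\Sigma_X.\tag{2}$$
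Both terms are nonnegative. If $\Delta=0$, all the differences $t_j-t_i$ are nonzero integers, so $X$ is equispaced.

**Matrices.** Let $\mathbf V_{j\omega}=n^{-1/2}e^{i\omega t_j}$. We identify a function $q$ on $\Gamma$ with a diagonal matrix and write $q[X]=\mathbf Vq\mathbf V^*$. Then
$$2I(X)=\log\det\mathbf K,\qquad J(X)=\operatorname{tr}S-\operatorname{tr}(\mathbf K^{-1}S^2[X]),\qquad\mathbf K=\mathbf I+S[X].$$
The matrix $\mathbf H=\mathbf V^*\mathbf V-\mathbf I$ has zero diagonal. Set $(q\star\hat w)(\omega)=n^{-1}\sum_{\xi\in\Gamma}q(\xi)\hat w(\omega-\xi)$. For even functions, $\operatorname{tr}(q\mathbf H\hat w\mathbf H)=\int q\star\hat w\,d\Sigma_X$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

**Folding.** For $p\in\{1,2\}$, define
$$F_p(\xi)=\sum_{l\in\mathbb Z}S(\xi+2\pi l)^p,\quad f_p=F_p(\pi),\quad\tilde S_p=(F_p-f_p)\mathbf 1_{(-\pi,\pi)},\quad\hat E_p=S^p-\tilde S_p.$$
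The $2\pi$-periodization of $\hat E_p$ is the constant $f_p$. Hence $E_p(0)=f_p$, and $E_p$ vanishes at all other integers. The matrix $\mathbf E_p=\hat E_p[X]-f_p\mathbf I$ therefore has zero diagonal, and it vanishes when $X=X^\star$. It follows that
$$\operatorname{tr}(q[X]\mathbf E_p)=\mathcal E(q\star\hat E_p).\tag{3}$$

In the Matérn case, set $\lambda=1$ and $\varepsilon=\eta$, and fix a constant $\xi_0\in(0,1]$ such that $S(\xi_0)^p\ge2f_p$. In the RBF case, set $\lambda=\rho^4$ and $\xi_0=3\pi/4$, and let $\varepsilon$ denote a quantity $\theta^{1-o(1)}$.

**Lemma A.1.** *Let $p\in\{1,2\}$.*

1. *We have $f_p\asymp S(\pi)^p$, and $0<\tilde S_p\le CS^p$ on $(-\pi,\pi)$. On $[0,\xi_0]$, $\tilde S_p\asymp S^p$. On $[\xi_0,\pi)$,*
$$\tilde S_p(\xi)\le C\lambda S(\xi)^p(\pi-\xi)^2,\qquad cS(\pi)\le\tilde S_2/\tilde S_1\le CS(\xi_0).$$
2. *We have $\hat E_p\ge0$, $\|\mathbf E_p\|_F^2\le C\varepsilon^{2p}\Delta$ and $\|\mathbf E_1\|\le C\varepsilon N(X)$.*

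*Proof.* On $[-\pi,\pi]$, we have $S^p\le F_p\le CS^p$. Together with $S(\xi_0)^p\ge2f_p$, this gives the claims on $[0,\xi_0]$. On $[\xi_0,\pi]$, termwise differentiation gives $F_p''\asymp\lambda S^p$. Since $F_p'(\pi)=0$, we have $\tilde S_p(\xi)=\int_\xi^\pi(y-\xi)F_p''(y)\,dy$. This yields the rest of part 1.

Outside $(-\pi,\pi)$, $\hat E_p=S^p$. Inside, $\hat E_p(\xi)=f_p-\sum_{l\ne0}S(\xi+2\pi l)^p$ is even and concave, so it is at least $S(\pi)^p$.

The function $\hat E_p$ is $C^1$ and piecewise smooth. Its integral is $O(\varepsilon^p)$, and so are the total variations of $\hat E_p''$ and $(\omega\hat E_p)''$. Hence $|E_p|\le C\varepsilon^p$ and $|E_p(t)|+|E_p'(t)|\le C\varepsilon^p|t|^{-3}$. Using the zeros at the integers,
$$|E_p(t)|\le C\varepsilon^p\sqrt{r(t)/(1+t^2)}.$$
The off-diagonal entries of $\mathbf E_p$ are $\sum_mE_p(t_i-t_j+mn)$. The Cauchy–Schwarz inequality in $m$ gives the Frobenius bound, and row sums give the operator bound. ∎

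We now compare $X$ with $X^\star$. On the band $\mathcal B=\Gamma\cap(-\pi,\pi)$, let
$$b=1+f_1,\qquad\Psi=\tilde S_1/b,\qquad g=\frac{\Psi}{1+\Psi},\qquad\Lambda=1+\|g[X]\|.$$
We call an even function $q$ supported on $\mathcal B$ *admissible* if $0\le q\le C\min(1,S)$, and $q\ge c\min(1,S)^2$ for $|\xi|\le\xi_0$. By Lemma A.1, $g$ is admissible, and in fact $g\ge c\min(1,S)$ for $|\xi|\le\xi_0$.

**Lemma A.2.** *There are an admissible $q_1$, and a $q_2$ that is zero or admissible, such that every design with $\|\mathbf E_1\|\le1/8$ satisfies*
$$\mathcal L(X)-\mathcal L(X^\star)\ge\frac1{4\Lambda}\int q_1\star g\,d\Sigma_X+\sum_{p=1}^2\mathcal E(q_p\star\hat E_p)-C\Lambda\Big(\|\mathbf E_1\|_F^2+\frac{\|\mathbf E_2\|_F^2}{S(\pi)}\Big).\tag{4}$$

*Proof.* Restrict $\mathbf V$ and $\mathbf H$ to $\mathcal B$. We have $\mathbf K=\mathbf B+\mathbf E_1$ with $\mathbf B=b(\mathbf I+\Psi[X])$, and $\mathbf K,\mathbf B\succeq\mathbf I$. Let $\mathbf Y=\mathbf Vg^{1/2}$ and $\mathbf M=g^{1/2}\mathbf Hg^{1/2}$. The matrix $\mathbf M$ has zero diagonal and vanishes at $X^\star$.

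Since $\mathbf I+\mathbf M=\mathbf I-g+\mathbf Y^*\mathbf Y$, we have $0\prec\mathbf I+\mathbf M\preceq\Lambda\mathbf I$, and $\mathbf U=\mathbf Y(\mathbf I+\mathbf M)^{-1/2}$ is a contraction. The Woodbury identity gives
$$b\mathbf B^{-1}=\mathbf I-\mathbf Y(\mathbf I+\mathbf M)^{-1}\mathbf Y^*=\mathbf I-g[X]+\mathbf U\mathbf M\mathbf U^*.$$
Every symmetric $\mathbf W$ with zero trace therefore satisfies
$$-\operatorname{tr}(\mathbf B^{-1}\mathbf W)\ge b^{-1}\operatorname{tr}(g[X]\mathbf W)-\|\mathbf M\|_F\|\mathbf W\|_F.\tag{5}$$

*Information gain.* By concavity, $\log\det\mathbf K\le\log\det\mathbf B+\operatorname{tr}(\mathbf B^{-1}\mathbf E_1)$. Moreover, $\det\mathbf B=b^n\det(\mathbf I+\Psi)\det(\mathbf I+\mathbf M)$. Each eigenvalue $x$ of $\mathbf M$ satisfies $x-\log(1+x)\ge x^2/(2\Lambda)$, and $\operatorname{tr}\mathbf M=0$. With (3) and (5),
$$\mathcal L(X)-\mathcal L(X^\star)\ge\frac{\|\mathbf M\|_F^2}{2\Lambda}+b^{-1}\mathcal E(g\star\hat E_1)-\|\mathbf M\|_F\|\mathbf E_1\|_F.$$
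The last product is at most $\|\mathbf M\|_F^2/(4\Lambda)+\Lambda\|\mathbf E_1\|_F^2$, and $\|\mathbf M\|_F^2=\int g\star g\,d\Sigma_X$. This proves (4) with $q_1=g/b$ and $q_2=0$.

*Integrated variance.* Let
$$W=\tilde S_2-f_2\Psi,\qquad a=\frac{W}{b^2\Psi(1+\Psi)},\qquad\mathbf E'=\mathbf E_2-\frac{f_2}b\mathbf E_1.$$
Then $S^2[X]=(f_2/b)\mathbf K+W[X]+\mathbf E'$. By Lemma A.1 and $f_2=o(S(\pi))$, we have $cS(\pi)\le a\le C$ on $\mathcal B$, and $a\asymp\min(1,S)$ for $|\xi|\le\xi_0$.

Let $\mathbf G=(\Psi^{-1}+\mathbf V^*\mathbf V)^{-1}=g^{1/2}(\mathbf I+\mathbf M)^{-1}g^{1/2}$. We have $\mathbf B^{-1}\mathbf V=b^{-1}\mathbf V\mathbf G\Psi^{-1}$ and $\mathbf V^*\mathbf V\mathbf G=\mathbf I-\Psi^{-1}\mathbf G$. Therefore,
$$\mathbf A:=\mathbf B^{-1}\mathbf VW^{1/2}=\mathbf Y(\mathbf I+\mathbf M)^{-1}a^{1/2},\qquad\operatorname{tr}(\mathbf B^{-1}W[X])=\text{const}-b\operatorname{tr}\big(a(\mathbf I+\mathbf M)^{-1}\big).$$
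The last trace equals $\operatorname{tr}a+D$, where
$$D=\operatorname{tr}\big(a\mathbf M(\mathbf I+\mathbf M)^{-1}\mathbf M\big)\ge\frac{\operatorname{tr}(a\mathbf M^2)}\Lambda=\frac1\Lambda\int(ag)\star g\,d\Sigma_X.\tag{6}$$
The identity $\mathbf K^{-1}=\mathbf B^{-1}-\mathbf B^{-1}(\mathbf E_1-\mathbf E_1\mathbf K^{-1}\mathbf E_1)\mathbf B^{-1}$ now gives
$$J(X)-J(X^\star)=bD+\operatorname{tr}\big(\mathbf A^*(\mathbf E_1-\mathbf E_1\mathbf K^{-1}\mathbf E_1)\mathbf A\big)-\operatorname{tr}(\mathbf K^{-1}\mathbf E').\tag{7}$$

Let $\mathbf A_0=\mathbf Ya^{1/2}$, so that $\mathbf A_0\mathbf A_0^*=(ag)[X]$ and $\|\mathbf A_0\|^2\le C\Lambda$. Since $\mathbf A-\mathbf A_0=-\mathbf U(\mathbf I+\mathbf M)^{-1/2}\mathbf Ma^{1/2}$, we have $\|\mathbf A-\mathbf A_0\|_F^2\le D$. With $e=\|\mathbf E_1\mathbf A_0\|_F$, the middle term of (7) is at least
$$\operatorname{tr}((ag)[X]\mathbf E_1)-2e\sqrt D-\tfrac18D-2e^2-\tfrac1{32}D\ \ge\ \operatorname{tr}((ag)[X]\mathbf E_1)-\tfrac38D-C\Lambda\|\mathbf E_1\|_F^2.$$

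By (5) and $\mathbf K^{-1}=\mathbf B^{-1}-\mathbf K^{-1}\mathbf E_1\mathbf B^{-1}$,
$$-\operatorname{tr}(\mathbf K^{-1}\mathbf E')\ge b^{-1}\operatorname{tr}(g[X]\mathbf E')-(\|\mathbf M\|_F+\|\mathbf E_1\|_F)\|\mathbf E'\|_F.$$
By (6), $\|\mathbf M\|_F^2\le C\Lambda D/S(\pi)$. Hence $\|\mathbf M\|_F\|\mathbf E'\|_F\le D/8+C\Lambda\|\mathbf E'\|_F^2/S(\pi)$.

At least $D/2$ remains in (7). By (3) and (6), we obtain (4) with $q_1=(a-f_2/b^2)g$ and $q_2=g/b$. Both are admissible, since $ag/2\le q_1\le ag$. ∎

## B Lower Bounds on Pair Energies

We first show that $\Delta$ controls every smooth potential. The proof uses band-limited Hermite interpolation, as in Vaaler (1985).

**Lemma B.1.** *Let $\alpha>1$, and let $\hat w$ be even with $|\hat w^{(j)}(\omega)|\le\delta(1+|\omega|)^{-\alpha-j}$ for $0\le j\le6$. Then $|\mathcal E(\hat w)|\le C_\alpha\delta\Delta$.*

*Proof.* Take $\delta=1$. Then $w$ is bounded, and $w,w',w''$ are $O(t^{-6})$ away from zero. Define the $C^4$ functions
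$$A(\omega)=a_0+2\sum_{j\ge1}w(j)\cos j\omega,\qquad B(\omega)=-2\sum_{j\ge1}w'(j)\sin j\omega,$$
where $a_0$ is chosen so that $A(0)=B'(0)$. Let $\hat h$ be even, zero outside $[-2\pi,2\pi]$, and equal to $[B(\omega)+(2\pi-\omega)A(\omega)]/(2\pi)$ on $[0,2\pi]$.

The periodizations of $\hat h$ and $\omega\hat h$ are $A$ and $B$. Hence $w-h$ has a double zero at every nonzero integer.

The function $B(x)-xA(x)$ is odd with zero derivative at $0$, so it is $O(|x|^3)$. It follows that $|\hat h|\le C\hat P$, and that $\hat h$ is $C^2$ and piecewise $C^4$. Thus $h,h',h''$ are $O((1+|t|)^{-4})$, and $|w-h|\le Cr$. By (1) and (2), both $\mathcal E(\hat w-\hat h)$ and $\mathcal E(\hat h)$ are $O(\Delta)$. ∎

The next lemma uses the expansion of a Gaussian in positive definite partial products from Cohn and Kumar (2007). We derive it in a form that shows its slack, and we check that it survives folding.

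**Lemma B.2.** *In the Matérn case, $\mathcal E(\hat E_p)\ge c\eta^p\Delta$ for $p\in\{1,2\}$.*

*Proof.* Let $(x_i)_{i\ge1}=(1,1,4,4,9,9,\dots)$ and $P_j(t)=\prod_{i>j}(1-t^2/x_i)$. Then $P_0=\operatorname{sinc}^2$ and $P_1=P$. We use the classical formula
$$\prod_{l>m}\Big(1-\frac{t^2}{l^2}\Big)=\frac{m!^2}{\Gamma(m+1+t)\,\Gamma(m+1-t)}\propto\int_{-\pi}^\pi\cos^{2m}(\omega/2)\,e^{i\omega t}d\omega,$$
in which $\Gamma(\cdot)$ is Euler's function. Each $P_j$ is a product of two such functions. Hence $\hat P_j$ is nonnegative, nonincreasing in $|\omega|$ and supported in $[-2\pi,2\pi]$, and $|P_j|\le1$.

Consider the Markov chain that jumps from $j$ to $j-1$ at rate $x_j$, and let $T$ be the time at which it reaches $0$. Since $x_j(P_{j-1}-P_j)=-t^2P_j$, the value of $P_j(t)$ at its state at time $\tau$, multiplied by $e^{t^2\min(\tau,T)}$, is a martingale. Let the initial state tend to infinity, which is possible because $\sum1/x_i<\infty$. If $\pi_j(\tau)$ is the probability of state $j$ at time $\tau$, we obtain
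$$e^{-\tau t^2}=\sum_{j\ge1}\pi_j(\tau)P_j(t)+\operatorname{sinc}^2(t)\,\mathbb E\big[e^{-(\tau-T)t^2};\,T\le\tau\big].\tag{8}$$
The density of $T$ is $\pi_1$. It is bounded below on $[\frac12,2]$, because with positive probability the chain reaches state $1$ before time $\frac12$ and stays there until time $2$. For $\tau\in[1,2]$, we thus have $\pi_1(\tau)\ge c$, and the last term of (8) is at least $c\,r(t)$.

The function $S^p$ is proportional to $\eta^p\int_0^\infty y^{ps-1}e^{-y(\kappa^2+\omega^2)}dy$. Its inverse transform is therefore a mixture of the Gaussians $e^{-\tau t^2}$, with finite total mass and mass at least $c\eta^p$ on $\tau\in[1,2]$. Integrating (8) gives $S^p=\hat h+\hat u$, where:

- $u\ge c\eta^pr$, and $u$ is $O(t^{-2})$ and vanishes at the nonzero integers;
- $\hat h\ge c\eta^p\hat P$, and $\hat h$ is continuous, nonincreasing in $|\omega|$ and supported in $[-2\pi,2\pi]$.

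The map $S^p\mapsto\hat E_p$ is linear. It fixes $\hat u$, whose periodization is constant. It leaves $\hat h$ unchanged for $|\omega|\ge\pi$. For $|\omega|<\pi$, it replaces $\hat h$ by $2\hat h(\pi)-\hat h(2\pi-|\omega|)\ge\hat h(\pi)$. Hence $\hat E_p-\hat u$ is at least $c\eta^p\hat P$ and vanishes for $|\omega|\ge2\pi$. The claim follows from (1) and (2). ∎

**Lemma B.3.** *Let $q$ be admissible and $p\in\{1,2\}$. Then $\mathcal E(q\star\hat E_p)\ge c\beta\eta^p\Delta$ in the Matérn case, and $\mathcal E(q\star\hat E_p)\ge-C\theta^{1.8}\Delta$ in the RBF case.*

*Proof.* We use the following count twice. Let $Y$ vanish outside $(-\pi,\pi)$, and let $\omega=2\pi-x\in\Gamma$. If $x\le0$, then $(q\star Y)(\omega)=0$. If $0<x\le1$, then $x\ge2\pi/n$. The sum that defines $(q\star Y)(\omega)$ then has at most $nx/\pi$ nonzero terms, each with $\xi,\omega-\xi\in(\pi-x,\pi)$.

*Matérn case.* Let $m=n^{-1}\sum q\ge c\beta$ and $\bar q=q/m$. For any fixed $\delta>0$, we have $\bar q\le C_\delta\eta/\beta=o(1)$ on $|\xi|\ge\delta$. Hence
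$$n^{-1}\sum_\xi|\xi|\bar q(\xi)=o(1).\tag{9}$$
Let $\chi$ be smooth and even, zero on $[-\frac12,\frac12]$ and one outside $[-1,1]$. Write $\hat E_p=\chi S^p-Y$. By (9) and Lemma B.1,
$$|\mathcal E(\bar q\star(\chi S^p)-\chi S^p)|=o(\eta^p)\Delta.$$

The function $Y$ vanishes outside $(-\pi,\pi)$ and is $C\eta^p$-Lipschitz. By (9), $|\bar q\star Y-Y|=o(\eta^p)$ uniformly. On $[1,\pi]$, $Y=\tilde S_p\le C\eta^p(\pi-\omega)^2$, so the count above gives $|(\bar q\star Y)(2\pi-x)|=o(\eta^p)x^3$ for $0<x\le1$. Therefore $|\bar q\star Y-Y|\le o(\eta^p)\hat P$ on $\Gamma$.

Altogether, $\mathcal E(\bar q\star\hat E_p)=\mathcal E(\hat E_p)+o(\eta^p)\Delta$, and Lemma B.2 concludes.

*RBF case.* Let $0\le\chi\le1$ be smooth and even, zero for $|\omega|\le1.9\pi$ and one for $|\omega|\ge1.95\pi$. Since $q\star\hat E_p\ge0$ and $\chi=1$ on the support of $\Sigma_{X^\star}$,
$$\mathcal E(q\star\hat E_p)\ge\mathcal E\big(\chi\cdot(q\star S^p)\big)-\int\chi\cdot(q\star\tilde S_p)\,d\Sigma_X.$$
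We have $S(\xi)S(\omega-\xi)\le S(0)^2e^{-\rho^2\omega^2/4}$, and this exponential equals $\theta^{1.805}$ at $\omega=1.9\pi$. Derivatives only add polynomial factors in $\rho$ and $\omega$. Lemma B.1 thus applies to the first term with $\delta=\theta^{1.8}$. By Lemma A.1 and the count above, $\chi\cdot(q\star\tilde S_p)\le\theta^{1.8}\hat P$ on $\Gamma$. ∎

## C Optimal Designs Do Not Cluster

Lemma A.2 requires bounds on $N(X)$ and $\Lambda$. We obtain them from exchanges of single points, a standard device in optimal design (Fedorov, 1972).

**Lemma C.1.** *Let $X$ minimize $\mathcal L$. In the Matérn case, $N(X)\le C/\beta$ and $\Lambda\le C$. In the RBF case, $N(X)$ and $\Lambda$ are at most $\theta^{-o(1)}$.*

*Proof.* For a function $u$ on the circle with orthonormal Fourier coefficients $u_\omega$, let $\|u\|_S^2=\sum_\Gamma|u_\omega|^2/S(\omega)$. The posterior covariance operator $\mathcal G$ is the inverse of the quadratic form
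$$Q_X(u)=\|u\|_S^2+\sum_{j=1}^n|u(t_j)|^2.$$
Let $\ell_t=\mathcal G(\cdot,t)$, so that $v(t)=\ell_t(t)=Q_X(\ell_t)$. For a unit vector $u$, we have $\langle u,\mathcal Gu\rangle\ge1/Q_X(u)$. In particular, for any design with at most $n$ points,
$$\bar g(\omega):=\frac{S(\omega)}{1+S(\omega)}\le\mathcal G_{\omega\omega}\le S(\omega).\tag{10}$$

In the Matérn case, $\bar g\asymp(1+\omega^2/\beta^2)^{-s}$, and the inverse transform of the right-hand side is at most $C\beta e^{-c\beta|t|}$. Suppose that a multiset $X^\circ$ has $O(1/\beta)$ points in each interval of length $1/\beta$. Row sums then give
$$\|\bar g[X^\circ]\|\le C,\quad\text{that is,}\quad\sum_{y\in X^\circ}|u(y)|^2\le C(\|u\|_2^2+\|u\|_S^2).\tag{11}$$

*Step 1: every design point is useful.* Let $X'=X\setminus\{t_j\}$, and mark its posterior quantities with a prime. Adding a point $t$ to $X'$ increases $2I$ by $\log(1+v'(t))$ and decreases $J$ by $\|\ell'_t\|_2^2/(1+v'(t))$. The point $t_j$ is a best choice, and $v(t_j)=v'(t_j)/(1+v'(t_j))$.

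For the information gain, $v'(t_j)\ge\operatorname{tr}\mathcal G'/n\ge c\beta$ by (10). Hence $v(t_j)\ge c\beta$.

For the integrated variance,
$$\|\mathcal G'\|\,v(t_j)\ge\frac{\|\ell'_{t_j}\|_2^2}{1+v'(t_j)}\ge\frac{\operatorname{tr}\mathcal G'^2}{n+\operatorname{tr}\mathcal G'}\ge c\beta.\tag{12}$$
The last inequality holds because (10) gives $\operatorname{tr}\mathcal G'^2\ge cn\beta$ and $\operatorname{tr}\mathcal G'\le\operatorname{tr}\mathcal G'^2+\sum_\Gamma\min(1,S)$. In the RBF case, $\|\mathcal G'\|\le S(0)$, so $v(t_j)\ge\theta^{o(1)}$.

*Step 2: for the integrated variance in the Matérn case, $\|\mathcal G'\|\le C$.* Let $X''=X\cup\{t\}$ for any $t$. Removing $y$ from $X''$ increases $J$ by $\|\ell''_y\|_2^2/(1-v''(y))$. By optimality of $X$, this cost is smallest for $y=t$. Furthermore,
$$\sum_{y\in X''}\|\ell''_y\|_2^2\le J(X'')\le J(X^\star)\le Cn\beta,\qquad\sum_{y\in X''}v''(y)=\sum_\Gamma\Big(1-\frac{\mathcal G''_{\omega\omega}}{S}\Big)\le\sum_\Gamma\frac{2S}{1+2S}=o(n).$$
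To bound $J(X^\star)$, we used that it is the sum of $(F_1+F_1^2-F_2)/(1+F_1)\le\min(1,S)+C\eta$ over $\Gamma\cap(-\pi,\pi]$. Comparing the cost of removing $t$ with a weighted average of all the costs gives $\|\ell_t\|_2^2\le C\beta(1+v(t))$.

By the Cauchy–Schwarz inequality, $v(t)^2\le(n^{-1}\sum_\Gamma\bar g)(\|\ell_t\|_2^2+\|\ell_t\|_S^2)$, and $\|\ell_t\|_S^2\le v(t)$. Hence $v(t)\le C\beta$, and $\|\ell_t\|_2^2\le C\beta$ for all $t$.

Now take an interval of length $h=R/\beta$ that contains $m$ points of $X$. Let $u$ be a fixed smooth bump, rescaled to this interval, with $\|u\|_2=1$. Then
$$\frac c{R^{-2s}+m/h}\le\frac1{Q_X(u)}\le\langle u,\mathcal Gu\rangle\le\|u\|_1\sup_t\|\ell_t\|_2\le C\sqrt R.$$
Fix a large constant $R$. It follows that $m\ge2c_1h$ for a constant $c_1>0$. Partition the circle into arcs with lengths in $[h,2h]$, and let $X^\circ$ consist of exactly $\lceil c_1h\rceil$ points of $X'$ from each arc.

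Split any $u$ as $u_1+u_2$, where $u_1$ contains the frequencies $|\omega|\le1/(4h)$. On each arc, compare $u_1$ with its value at a point of $X^\circ$, and average over these points. This gives
$$\|u_1\|_2^2\le C\sum_{X^\circ}|u_1|^2+8h^2\|u_1'\|_2^2\le C\sum_{X^\circ}|u_1|^2+\tfrac12\|u_1\|_2^2.$$
Moreover, $\|u_2\|_2^2\le C\|u\|_S^2$, so $\sum_{X^\circ}|u_2|^2\le C\|u\|_S^2$ by (11). Thus $\|u\|_2^2\le CQ_{X'}(u)$, which is the claim. By (12), $v(t_j)\ge c\beta$.

*Step 3: counting.* Suppose that an interval of length $h$ contains $m$ design points. Fit a polynomial of degree less than $d$ to these $m$ observations by least squares. Its total variance at these points is at most $d$. To bound its bias, compare it with the Taylor polynomial of the part of $Z$ with frequencies at most $1/h$. The posterior mean does at least as well as this fit, so
$$m\min_jv(t_j)\le d+\frac mn\sum_\Gamma S(\omega)\min(1,|h\omega|^{2d}).$$

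In the Matérn case, take $d=\lceil s\rceil$. The last term is at most $Cm\eta h^{2s-1}$. For $h=c_2/\beta$ with $c_2$ small, it is at most half of the left-hand side. Hence $m\le C/\beta$, so $N(X)\le C/\beta$. Since $g\le C\bar g$, (11) gives $\Lambda\le C$.

In the RBF case, take $d=1$. The last term is at most $mh^2\theta^{-o(1)}$, so a suitable $h=\theta^{o(1)}$ gives $N(X)\le\theta^{-o(1)}$. Row sums then give $\Lambda\le1+C\|S[X]\|\le\theta^{-o(1)}$. ∎

## D Low Frequencies Control the Design

The following lemma does not involve the kernel, and its constant is absolute.

**Lemma D.1.** *Let $\varsigma=\Sigma_X([-5\pi/4,5\pi/4])$. Then $\Delta\le CN(X)^5\varsigma$.*

*Proof.* We call a Schwartz function a *test function* if its spectrum lies in $[-1.2\pi,1.2\pi]$.

*Step 1: exact rigidity.* Let $\mu=\sum_j\delta_{y_j}$ be a tempered counting measure such that $\psi*\mu\equiv\int\psi$ for every test function $\psi$. We show that $\{y_j\}$ is a translate of $\mathbb Z$.

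A nonnegative $\psi$ shows that $\mu$ is bounded on unit intervals. The measure $\mu-dt$ has no spectrum in $(-1.2\pi,1.2\pi)$, so it has a bounded primitive $U$ with the same spectral gap. For $y=\operatorname{Im}z>0$,
$$\mathcal C(z):=\lim_{R\to\infty}\sum_{|y_j|\le R}\frac1{z-y_j}=-i\pi-\int\frac{U(t)}{(z-t)^2}dt.$$
In $(z-t)^{-2}=-\int_0^\infty\omega e^{i\omega(z-t)}d\omega$, insert a smooth cutoff that is zero below $1.1\pi$ and one above $1.15\pi$. This does not change the integral against $U$. Hence $\mathcal C(z)+i\pi=O(e^{-1.05\pi y})$, uniformly for $y\ge1$.

Let $\Pi$ be a real entire function with $\Pi'/\Pi=\mathcal C$. Its zeros are the $y_j$. Integrating the estimate gives $\Pi(z)=\alpha e^{-i\pi z}(1+O(e^{-1.05\pi y}))$ for $y\ge1$, with $\alpha\ne0$. Since $\operatorname{Im}\mathcal C<0$, $|\Pi|$ increases with $y>0$, so $\Pi$ is bounded on $|y|\le1$. The entire function $\Pi-\alpha e^{-i\pi z}-\bar\alpha e^{i\pi z}$ is thus bounded and tends to zero at $i\infty$. It vanishes by Liouville's theorem, which proves the claim.

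*Step 2: compactness.* Let $\varphi$ be an even Schwartz function with $0\le\hat\varphi\le1$, with $\hat\varphi=1$ on $[-1.2\pi,1.2\pi]$ and $\hat\varphi=0$ outside $[-5\pi/4,5\pi/4]$. Set
$$\zeta(y)=\sum_{j\in\mathbb Z}\varphi(y-t_j)-1,\qquad\Theta(t)=\int\frac{\zeta(y)^2\,dy}{1+(y-t)^2},\qquad\delta_{ij}=t_{i+j}-t_i-j.$$
By Parseval's identity, $\int_0^n\zeta^2\le\varsigma$. Hence
$$\int_0^n\Theta\le C\varsigma,\qquad\sum_{i=1}^n\Theta(t_i)\le CN(X)\varsigma.\tag{13}$$
For every test function,
$$\Big|\sum_j\psi(t_j-t)-\int\psi\Big|=\Big|\int\psi(y-t)\zeta(y)\,dy\Big|\le C_\psi\sqrt{\Theta(t)}.\tag{14}$$
We also have $\Theta(t+x)\le2(1+x^2)\Theta(t)$. If $\Theta(t)\le1$, then (14) with $\psi\ge0$ shows that $[t+x,t+x+1]$ contains at most $C(1+|x|)$ points.

Consider any sequence of designs, recentered at points where $\Theta\to0$. By this growth bound, it has a vaguely convergent subsequence. By (14) and Step 1, the limit is a translate of $\mathbb Z$. Consequently, for all $\epsilon\in(0,1)$ and $m_0\ge1$, there is $\vartheta\in(0,1]$, independent of $n$ and $X$, such that:

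- if $\Theta(t)\le\vartheta$, then $t$ is within distance one of $X$;
- if $\Theta(t_i)\le\vartheta$, then $|\delta_{ij}|\le\epsilon$ for all $|j|\le m_0$.

*Step 3: linearization.* Let $\chi$ be a test function that equals one at zero and vanishes at all other integers. Set $\psi(t)=-\int_{t-1}^t\chi$. Then $\sum_j\psi(j)=\int\psi$ and $\sum_j\psi'(j)\delta_{ij}=\delta_{i1}$.

Suppose that $\Theta(t_i)\le\vartheta$, and apply (14) at $t=t_i$. For $|j|\le m_0$, expand $\psi(j+\delta_{ij})$ to second order. For $|j|>m_0$ with $m_0$ large, the growth bound gives $|t_{i+j}-t_i|\ge c\sqrt{|j|}$, so $|\psi(j+\delta_{ij})-\psi(j)|\le C|j|^{-5}\min(|\delta_{ij}|,1)$. Therefore,
$$|\delta_{i1}|\le C\sqrt{\Theta(t_i)}+C\Big(\epsilon+\frac1{m_0}\Big)\sum_{j\ne0}j^{-4}\min(|\delta_{ij}|,1),$$
where $C$ depends on neither $\epsilon$ nor $m_0$.

Let $d_i=\min(|\delta_{i1}|,1)$ for $1\le i\le n$. The vector $(\min(|\delta_{ij}|,1))_i$ has Euclidean norm at most $|j|\,\|d\|_2$. When $\Theta(t_i)>\vartheta$, we have $d_i\le\sqrt{\Theta(t_i)/\vartheta}$. Fix $\epsilon$ small and $m_0$ large, take norms, and absorb the last sum. By (13), $\|d\|_2^2\le CN(X)\varsigma$.

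Let $\mathfrak h(x)=x^2$ for $|x|\le1$ and $\mathfrak h(x)=2|x|-1$ otherwise. The sum $\sum_i(\delta_{i1}-1)_+$ is the measure of the set of points at distance more than one from $X$. It is at most $C\varsigma$ by Step 2 and (13). Hence $\sum_i\mathfrak h(\delta_{i1})\le CN(X)\varsigma$. By convexity and $\mathfrak h(jx)\le j^2\mathfrak h(x)$, we get $\sum_i\mathfrak h(\delta_{ij})\le Cj^2N(X)\varsigma$.

*Step 4: conclusion.* Let $w=r+P$, so that $w'$ and $w''$ are $O((1+|t|)^{-4})$. For $j\ge1$, we have $\sum_i\delta_{ij}=0$ and $1+t_{i+j}-t_i\ge j/N(X)$. By (1),
$$\Delta=2\sum_{j\ge1}\sum_{i=1}^n\big[w(j+\delta_{ij})-w(j)-w'(j)\delta_{ij}\big]\le C\sum_{j\ge1}\frac{N(X)^4}{j^4}\sum_{i=1}^n\mathfrak h(\delta_{ij})\le CN(X)^5\varsigma.\qquad∎$$

## E Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* The loss is continuous on a compact set of designs, so it has a minimizer. Let $X$ be any minimizer. By Lemmas A.1 and C.1, $\|\mathbf E_1\|=o(1)$, so Lemma A.2 applies.

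In the Matérn case, drop the first term on the right-hand side of (4). Lemmas A.1, B.3 and C.1 give
$$0\ge\mathcal L(X)-\mathcal L(X^\star)\ge(c\beta\eta-C\eta^2)\Delta.$$
Since $\eta=o(\beta)$, this forces $\Delta=0$.

In the RBF case, let $\omega\in\Gamma$ with $|\omega|\le5\pi/4$. At least $cn$ frequencies $\xi$ satisfy $|\xi-\omega/2|\le\pi/40$, and for them $|\xi|,|\omega-\xi|\le0.65\pi$. Hence
$$(q_1\star g)(\omega)\ge c\,S(0.65\pi)^3\ge\theta^{1.3}.$$
Lemmas A.1, B.3, C.1 and D.1 give
$$0\ge\mathcal L(X)-\mathcal L(X^\star)\ge\big(\theta^{1.3+o(1)}-C\theta^{1.8}-\theta^{2-o(1)}\big)\Delta.$$
Again $\Delta=0$. In both cases, every minimizer is equispaced. ∎

*Proof of Corollary 3.4.* We return to the original units. At $X^\star$, the Gram matrices of $k_L$ and $k_L*k_L$ are circulant, with eigenvalues $\rho\Phi_1(2\pi m/L)$ and $\rho\Phi_2(2\pi m/L)$. This gives the formulas on the circle.

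For the interval, let $n=\lceil\rho(T+\sqrt T)\rceil$ and $L=n/\rho$. On $[-T,T]$, we have $|k_L-k|=O(e^{-c\sqrt T})$. Replacing $k$ by $k_L$ therefore changes both criteria by $o(1)$, uniformly over designs. Extending the integral to the whole circle changes it by $O(\sqrt T)$. Completing a design to $n$ points can only improve both criteria. Theorem 3.3 and the convergence of Riemann sums then give one inequality in each limit.

Conversely, remove $O(\sqrt T)$ consecutive points from $X^\star$ to obtain a feasible equispaced design on $[0,T]$. Each removal increases $J$ by at most $\sup\hat k$ and decreases $I$ by at most $\frac12\log(1+k_L(0)/\sigma^2)$. This gives the other inequality. ∎

## F Proofs of Propositions 3.5 and 3.6

*Proof of Proposition 3.5.* We use the units of Appendix A and assume $n\ge2$. For $\nu\le1/2$, the Matérn kernel is a positive mixture $\int e^{-y|t|}dm(y)$. Its periodization $k_n$ is therefore strictly convex on $[0,n]$.

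Let $\mathbf C$ be the circulant matrix with symbol $1-\cos\xi$. At $X^\star$, we have $\mathbf K=\Phi(\mathbf C)$, where
$$\Phi(x)=1+\int\frac{\sinh y}{\cosh y-1+x}\,dm(y)$$
is a Stieltjes function. The reciprocal of a nonzero Stieltjes function has the form $a_0+a_1x+\int\frac x{x+y}\,dm'(y)$, with $a_0,a_1\ge0$ and $m'$ a positive measure (Schilling et al., 2012, Chapters 6 and 7).The mat rices $(\mathbf C+y\mathbf I)^{-1}$ have positive entries for $y>0$. Hence the off-diagonal entries $Q_1,\dots,Q_{n-1}$ of the circulant matrix $\Phi(\mathbf C)^{-1}$ are nonpositive, and $Q_1<0$ because $\Phi$ is not constant.

By concavity of the log-determinant,
$$2I(X)-2I(X^\star)\le\sum_{j=1}^{n-1}Q_j\sum_{i=1}^n\big[k_n(t_{i+j}-t_i)-k_n(j)\big].$$
The mean of $t_{i+j}-t_i$ over $i$ is $j$, so each inner sum is nonnegative by Jensen's inequality. The sum for $j=1$ is positive unless all the gaps are equal. ∎

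*Proof of Proposition 3.6.* Let $\hat k_0$ be the Matérn density and let $R$ be a large constant. Set $\hat k=\hat k_0(1)$ for $|\omega|\le1$, and $\hat k=\hat k_0(R^j)$ for $R^{j-1}<|\omega|\le R^j$, $j\ge1$. Let $n$ be an even integer nearest to $R^j/(2.5\pi)$, and let $j\to\infty$.

In the units of Appendix A, $S$ equals a constant $\eta_*=o(1)$ on $[\pi/2,2.4\pi]$. For $|\xi|\le0.3\pi$, we also have $\sum_{|l|\ge3}S(\pi l-\xi)\le C\eta_*R^{-2\nu}$, with $C$ independent of $R$.

Consider a design of period two. With $\bar g=S/(1+S)$, let $\bar{\mathbf M}=\bar g^{1/2}\mathbf H\bar g^{1/2}$, acting on all of $\Gamma$. It has zero diagonal and is block diagonal over the cosets of $\pi\mathbb Z$. Each coset has a single frequency in $(-\pi/2,\pi/2]$, so each block has squared Frobenius norm $O(\eta_*)$. Since
$$J=\operatorname{tr}\big(\bar g(\mathbf I+\bar{\mathbf M})^{-1}\big),\qquad2I=\text{const}+\log\det(\mathbf I+\bar{\mathbf M}),$$
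we obtain
$$J=\operatorname{tr}\bar g+(1+o(1))\int\bar g^2\star\bar g\,d\Sigma_X,\qquad 2I=\text{const}-\big(\tfrac12+o(1)\big)\int\bar g\star\bar g\,d\Sigma_X.$$

The measure $\Sigma_X$ is carried by $\pi\mathbb Z\setminus\{0\}$. A fraction $1-o(1)$ of the masses of $\bar g$ and $\bar g^2$ lies in $[-0.3\pi,0.3\pi]$. Up to a positive factor that does not depend on the design, each of the two integrals therefore equals
$$|\hat\mu(\pi)|^2+|\hat\mu(2\pi)|^2+O(R^{-2\nu})+o(1).$$
The first two terms sum to $1$ for $X^\star$. They sum to $\frac12$ for the design with points $2l$ and $2l+\frac23$, $0\le l<n/2$. For $R$ and $j$ large, this design is strictly better for both criteria. ∎
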